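# Exact Feasibility Conditions for Controller Synthesis with Separable Kernel Operators in Coupled Differential-Difference Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synthesis method of Miao, Peet and Gu searches for a kernel operator that is separable and leaves the domain of the generator invariant. This article determines when the underlying operator inequalities are feasible, for systems with one delay and a Schur stable difference matrix $D$. Feasibility is equivalent to a contraction condition on $D$, a Hautus rank condition, and a frequency-domain inequality in three constant matrices. For polynomial kernels the inequality must hold at all nonzero frequencies and at infinity. For general separable kernels, finitely many real frequencies may be omitted. If $D$ is invertible and the plant has no imaginary-axis zeros, the inequality reduces to one finite LMI with a sign-indefinite unknown. If $D$ is invertible and there is no input, only delay-independent stability can be certified. An example is given in which trigonometric kernels succeed and polynomial kernels of every degree fail.

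## 1. Introduction

Complete quadratic Lyapunov-Krasovskii functionals with piecewise linear kernels (Gu, 1997) or polynomial kernels (Peet et al., 2009) turn stability analysis into semidefinite programming. In important cases, polynomials are now known to suffice for analysis. Bajodek et al. (2022) prove necessity of the Legendre LMI conditions for retarded systems with one delay. Portilla et al. (2024) give an exact polynomial test for neutral systems, based on the delay Lyapunov matrix.

Less is known about synthesis. Peet (2016) obtains convex conditions by requiring the kernel operator to preserve the domain of the generator. He asks whether the resulting structure is conservative for retarded systems, and reports numerical evidence that it is not. The later method of Shivakumar et al. (2022) uses a different state representation, and its accuracy is also assessed numerically.

Miao, Peet and Gu (2017), cited below as MPG, apply the domain-preserving method to
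$$
\dot x(t)=Ax(t)+By(t-r)+Fu(t),\qquad y(t)=Cx(t)+Dy(t-r), \tag{1}
$$
where $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $\rho(D)<1$. They take the kernel operator $\mathcal P$ to be separable, so that the feedback $\mathcal M\mathcal P^{-1}$ has a closed form. This paper asks for which systems (1) such an operator exists. To our knowledge, this has not been studied for $D\ne0$.

The difficulty is visible in the multiplier $S(s)>0$ of $\mathcal P$. Invariance of the domain requires $DS(-r)=S(0)D$, and the derivative condition requires $\dot S\le0$. If $D$ is invertible, then $\det S(-r)=\det S(0)$, so $S$ is constant. The derivative of the functional then has no strictly negative integral term to absorb approximation errors, and converse arguments based on approximating a kernel are unavailable. In general, this happens along $\ker(S(-r)-S(0))$.

We show that a separable kernel can use the delay in these directions at only finitely many frequencies. The remaining frequencies give a necessary condition. We then prove that this condition, together with two elementary ones, is sufficient (Theorem 9). One step is of separate interest: under the Hautus condition, an indefinite solution with positive multiplier can always be made coercive (Theorem 8).

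Frequency theorems for neutral equations, such as that of Anikushin (2020), impose neither separability nor invariance. Our proof uses the finite-dimensional duality argument of Rantzer (1996). The special role of imaginary-axis zeros has a precedent in $H_\infty$ state feedback (Scherer, 1992).

## 2. Preliminaries

We assume $\rho(D)<1$ throughout. Rescaling time replaces $(A,B,F,r)$ by $(rA,rB,rF,1)$ and multiplies the inner product of MPG by a constant, so we take $r=1$. Integrals are over $[-1,0]$ unless indicated, and $^+$ denotes the pseudoinverse.

Let $Z=\mathbb C^n\times L^2([-1,0];\mathbb C^m)$, with the standard inner product, linear in its second argument. Write $z^*=\langle z,\cdot\rangle$. For $z=(\psi,\phi)$ with $\phi\in H^1$, define
$$
\mathcal Az=(A\psi+B\phi(-1),\ \dot\phi),\qquad \beta z=\phi(0)-C\psi-D\phi(-1).
$$
On $X=\ker\beta$, the operator $\mathcal A$ generates the solution semigroup of (1). Put $\mathcal Fu=(Fu,0)$ and $Z_F=\{(\psi,\phi):F^T\psi=0\}$.

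The unknowns of MPG are the real operators
$$
\mathcal Pz=\Big(P\psi+\int Q\phi,\ \ Q^T(s)\psi+\int R(s,\theta)\phi(\theta)d\theta+S(s)\phi(s)\Big),
$$
$$
\mathcal Mz=M_0\psi+M_1\phi(-1)+\int M_2\phi .
$$
Here $P=P^T$, $S=S^T$ and $R(s,\theta)=R^T(\theta,s)$. The functions $Q,R,S$ are $C^1$, and $M_2$ is continuous. The operator $\mathcal P$ is *separable* if $R(s,\theta)=\Psi^T(s)\Gamma\Psi(\theta)$ and $Q=\Gamma_1\Psi$ for constant matrices $\Gamma,\Gamma_1$ and a $C^1$ matrix function $\Psi$. With $S_0=S(0)$ and $S_1=S(-1)$, their conditions for $\mathcal PX\subset X$ are
$$
Q^T(0)+S_0C=CP+DQ^T(-1),\quad R(0,s)=CQ(s)+DR(-1,s),\quad DS_1=S_0D. \tag{2}
$$

**Definition 1.** A *certificate* is a pair $(\mathcal P,\mathcal M)$, with $\mathcal P$ separable and satisfying (2), such that for some $\epsilon>0$ we have $\mathcal P\ge\epsilon I$ and
$$
2\operatorname{Re}\langle z,(\mathcal A\mathcal P+\mathcal F\mathcal M)z\rangle\le-\epsilon|\psi|^2,\qquad z=(\psi,\phi)\in X. \tag{3}
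$$
It is *polynomial* if $Q,R,S,M_2$ are polynomials.

The sum-of-squares constraints in Proposition 1 of MPG enforce these two inequalities. Our necessary conditions therefore apply to those constraints at every degree. Remark 13 treats the converse direction.

A *correction* is a self-adjoint finite-rank operator whose range consists of elements of $X$ with $C^1$ function components. It is *polynomial* if these components are polynomials.

**Lemma 1.** The operator $\mathcal P$ is separable and satisfies (2) if and only if
$$
\mathcal P=\operatorname{diag}(P_0,S)+\Delta,\qquad CP_0=S_0C,\qquad DS_1=S_0D, \tag{4}
$$
for a real symmetric matrix $P_0$ and a real correction $\Delta$.

**Proof.** By (2), the symmetric matrix
$$
R(0,0)-DR(-1,0)-R(0,-1)D^T+DR(-1,-1)D^T
$$
equals $C(Q(0)-Q(-1)D^T)=CPC^T-CC^TS_0$. Hence $S_0$ commutes with $CC^T$. Thus $P_0=C^T(CC^T)^+S_0C$ is symmetric and satisfies $CP_0=S_0C$.

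For any symmetric $P_0$ with $CP_0=S_0C$, the first two equations of (2) say exactly that $\beta\Delta=0$, where $\Delta=\mathcal P-\operatorname{diag}(P_0,S)$. Finally, separability is equivalent to $\Delta$ having finite rank. ∎

Define
$$
L=B+C^TD,\qquad W=I-D^TD,\qquad \Theta=AP_0+P_0A^T+C^TS_0C+LS_1W^+L^T. \tag{5}
$$
Since $D^TDS_1=D^TS_0D$, the matrices $S_1$ and $W$ commute, so $\Theta$ is symmetric. Our first condition, which holds whenever $\|D\|<1$, is

**(C1)** $\|D\|\le1$ and $L^T\ker F^T\subset\operatorname{ran}W$.

**Lemma 2.** Let $\mathcal P$ have the form (4) with $S>0$. There exists $\mathcal M$ satisfying (3) if and only if (C1) holds and, for all $w=(\psi,\phi)\in Z_F$,
$$
q(w):=\psi^*\Theta\psi+\int\phi^*\dot S\phi+2\operatorname{Re}\langle w,\mathcal A\Delta w\rangle\le-\epsilon|\psi|^2. \tag{6}
$$
In that case $\dot S\le0$. If $\Delta$ is polynomial, $M_2$ may be taken polynomial.

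**Proof.** Put $\eta=\phi(-1)$. Integration by parts shows that $2\operatorname{Re}\langle z,\mathcal A\mathcal Pz\rangle$ equals
$$
\begin{aligned}
\Phi(\psi,\eta,\phi)={}&\psi^*(AP_0+P_0A^T+C^TS_0C)\psi+2\operatorname{Re}\psi^*LS_1\eta-\eta^*WS_1\eta\\
&+\int\phi^*\dot S\phi+2\operatorname{Re}\langle z,\mathcal A\Delta z\rangle .
\end{aligned}
$$
The triples $(\psi,\eta,\phi)$ arising from $X$, even with smooth $\phi$, are dense in $\mathbb C^n\times\mathbb C^m\times L^2$. So $\eta$ may be treated as an independent variable in (3).

On $Z_F$ the term containing $\mathcal M$ vanishes. The supremum of $\Phi$ over $\eta$ is finite throughout $Z_F$ exactly when (C1) holds, and it then equals $q$. This proves necessity. Testing (6) with $\psi=0$ and unit functions $\phi$ concentrating at a point, which tend weakly to zero, gives $\dot S\le0$.

Conversely, write $\psi=\psi_1+\psi_2$ with $\psi_2=FF^+\psi$. Then
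$$
\Phi(\psi,\eta,\phi)=\Phi(\psi_1,\eta,\phi)+2\operatorname{Re}\psi_2^*\ell(\psi,\eta,\phi),
$$
where $\ell$ is a real map of the same form as $\mathcal M$, polynomial if $\Delta$ is. The choice $\mathcal M=-F^+(\ell+\epsilon\psi_2/2)$ gives (3). ∎

The adjoint generator is $\mathcal A^*w=(A^T\psi+C^T\phi(0),-\dot\phi)$, defined for $\phi\in H^1$ with $\phi(-1)=B^T\psi+D^T\phi(0)$. Its eigenvectors in $Z_F$ with eigenvalue $\bar\lambda$ are the nonzero elements $(\psi,e^{-\bar\lambda s}v)$ with $(\psi^*,v^*)N(\lambda)=0$, where
$$
N(\lambda)=\begin{bmatrix}\lambda I-A&-Be^{-\lambda}&-F\\-C&I-De^{-\lambda}&0\end{bmatrix}.
$$
No input affects these modes. Stabilizability therefore requires the Hautus condition

**(C2)** $\operatorname{rank}N(\lambda)=n+m$ whenever $\operatorname{Re}\lambda\ge0$.

**Lemma 3.** Assume (C1), and let $\mathcal P$ have the form (4) with $S>0$. Then $2\operatorname{Re}\langle\mathcal A^*w,\mathcal Pw\rangle\le q(w)$ for all $w\in Z_F$ in the domain of $\mathcal A^*$.

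**Proof.** With $v=\phi(0)$ and $\eta=\phi(-1)$, the left side is
$$
\psi^*(AP_0+P_0A^T)\psi+2\operatorname{Re}v^*S_0C\psi-v^*S_0v+\eta^*S_1\eta+\int\phi^*\dot S\phi+2\operatorname{Re}\langle w,\mathcal A\Delta w\rangle .
$$
Since $\psi^*B=\eta^*-v^*D$ and $DS_1=S_0D$, this equals $\Phi(\psi,\eta,\phi)-(\beta w)^*S_0\beta w$, which is at most $q(w)$. ∎

## 3. Finite-Rank Corrections

This section describes the effect of $\Delta$ on (6). Fix a real symmetric $T\ge0$, which will later be $S_1-S_0$. Let $\pi$ be the orthogonal projection onto $Y=\operatorname{ran}T\subset\mathbb C^m$. Put
$$
Z_Y=\mathbb C^n\times L^2([-1,0];Y),\qquad X_Y=X\cap Z_Y,\qquad \mathcal H=Z_F\cap Z_Y .
$$

**Definition 2.** For $\omega\in\mathbb R$, let $E_\omega$ consist of the pairs $(\psi,v)\in\mathbb C^n\times\mathbb C^m$ with
$$
\psi^*F=0,\qquad \psi^*(i\omega I-A)=v^*C,\qquad(\psi^*B+v^*D-e^{i\omega}v^*)T=0 .
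$$
Let $E_\infty$ consist of the pairs with
$$
\psi^*F=0,\qquad\psi^*=v^*C,\qquad v^*T=v^*DT=0 .
$$
Set $\mathcal N_\omega=\{(\psi,e^{i\omega s}\pi v):(\psi,v)\in E_\omega\}$ and $\mathcal N_\infty=\{(\psi,0):(\psi,v)\in E_\infty\}$.

**Lemma 4.** We have $\mathcal N_\omega=\mathcal H\cap[(\mathcal A-i\omega)X_Y]^\perp$ and $\mathcal N_\infty=\mathcal H\cap X_Y^\perp$. If $\omega$ is real and $w\in\mathcal N_\omega$ comes from $(\psi,v)$, then
$$
\langle w,(\mathcal A-i\omega)z\rangle=v^*\beta z\quad\text{for all }z=(g,h)\in Z_Y\text{ with }h\in H^1. \tag{7}
$$

**Proof.** Let $w=(\psi,\phi)\in\mathcal H$ be orthogonal to $(\mathcal A-i\omega)X_Y$. Testing with compactly supported $h$ gives $\phi=e^{i\omega s}a$ with $a\in Y$. For such $\phi$,
$$
\langle w,(\mathcal A-i\omega)z\rangle=\psi^*(A-i\omega I)g+a^*h(0)+(\psi^*B-e^{i\omega}a^*)h(-1).
$$
This functional of $(g,h(0),h(-1))\in\mathbb C^n\times Y\times Y$ vanishes on $\ker\beta$ if and only if it equals $v^*\beta z$ for some $v$. Comparing coefficients gives $a=\pi v$ and the equations of $E_\omega$.

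Similarly, $w\perp X_Y$ means that $\phi=0$ and $\psi^*g=-v^*\beta z$ for some $v$. This gives $E_\infty$. ∎

The next lemma is the obstruction caused by separability.

**Lemma 5.** For each correction $\Delta$ there is a finite set $\Omega\subset\mathbb R$ with the following property. If $\omega\in(\mathbb R\setminus\Omega)\cup\{\infty\}$ and $w\in\mathcal N_\omega$, then some $\tilde w=w+(0,\kappa)$, with $\kappa\in L^2([-1,0];Y^\perp)$, satisfies $\operatorname{Re}\langle\tilde w,\mathcal A\Delta\tilde w\rangle=0$. If $\Delta$ is polynomial, one may take $\Omega=\{0\}$.

**Proof.** Let $V=\operatorname{ran}\Delta$. Let $\Omega$ be the set of $\omega$ for which the finite-dimensional space $\{(I-\pi)h:(g,h)\in V\}$ contains a nonzero function $e^{i\omega s}a$. Distinct exponentials are linearly independent, so $\Omega$ is finite. In the polynomial case $\Omega\subset\{0\}$.

For real $\omega\notin\Omega$, define $\Lambda(g,h)=(I-\pi)(\dot h-i\omega h)$ on $V$. Then $\ker\Lambda\subset X_Y$. By Lemma 4, the functional $z\mapsto\langle w,(\mathcal A-i\omega)z\rangle$ vanishes on $\ker\Lambda$. It therefore equals $-\langle\kappa,\Lambda z\rangle$ for some $Y^\perp$-valued $\kappa$. Thus $\tilde w\perp(\mathcal A-i\omega)V$, and $\langle\tilde w,\mathcal A\Delta\tilde w\rangle=i\omega\langle\tilde w,\Delta\tilde w\rangle$ is imaginary.

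For $\omega=\infty$, the same argument with $\Lambda(g,h)=(I-\pi)h$ gives $\tilde w\perp V$, so $\Delta\tilde w=0$. ∎

The next two lemmas provide the converse.

**Lemma 6.** Let $\mathcal D$ be a self-adjoint operator on $\mathcal H$ such that $\mathcal R=\mathcal D+\operatorname{diag}(I,T)$ has finite rank. Suppose that $\mathcal D$ is negative definite on $\mathcal N_\omega$ for every $\omega\in\mathbb R\cup\{\infty\}$. Then there are $\delta>0$ and a polynomial correction $\Delta$ with range in $X_Y$ such that
$$
\langle w,\mathcal Dw\rangle+2\operatorname{Re}\langle w,\mathcal A\Delta w\rangle\le-\delta\|w\|^2,\qquad w\in\mathcal H .
$$

**Proof.** Let $V_k$ be the space of polynomial elements of $X_Y$ of degree at most $k$. Their union is dense in $X_Y$ for the $\mathbb C^n\times H^1$ norm, as one sees by approximating $\dot h$ by polynomials with the same mean.

We claim that, for some $k$, $\langle w,\mathcal Dw\rangle<0$ whenever $0\ne w\in\mathcal H$ is orthogonal to $(a\mathcal A-ib)V_k$ for some real $a,b$ with $a^2+b^2=1$. Otherwise, choose unit counterexamples $w_k$ with parameters $(a_k,b_k)$. Along a subsequence, $w_k\rightharpoonup w$ and $(a_k,b_k)\to(a,b)$. Since $\operatorname{diag}(I,T)$ is coercive on $\mathcal H$, the numbers $\langle w_k,\mathcal Rw_k\rangle$ have a positive lower bound, so $w\ne0$. Weak upper semicontinuity gives $\langle w,\mathcal Dw\rangle\ge0$. But $w\in\mathcal N_{b/a}$ by density and Lemma 4, a contradiction.

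Fix this $k$ and a basis $(z_j)$ of $V_k$. On $\mathcal H$ define $\mathcal Jw=(z_j^*w)_j$ and $\mathcal Kw=((\mathcal Az_j)^*w)_j$. For a Hermitian matrix $G$ and $\Delta=\sum G_{jl}z_jz_l^*$, the form in the lemma is that of
$$
\mathcal D+\mathcal K^*G\mathcal J+\mathcal J^*G\mathcal K. \tag{8}
$$
Because $T$ is a constant matrix, the ranges of $\mathcal R,\mathcal J^*,\mathcal K^*$ lie in a finite-dimensional subspace $\mathcal H_0\subset\mathcal H$ that is invariant under $\operatorname{diag}(I,T)$. On its orthogonal complement, (8) equals $-\operatorname{diag}(I,T)$. It remains to make (8) negative definite on $\mathcal H_0$, and here we follow Rantzer (1996).

If no $G$ does this, separation of convex sets gives a nonzero operator $U$ on $\mathcal H_0$ with
$$
\operatorname{tr}U^*\mathcal DU\ge0,\qquad \mathcal JUU^*\mathcal K^*+\mathcal KUU^*\mathcal J^*=0 .
$$
The second relation implies $(\mathcal J+\mathcal K)U=(\mathcal J-\mathcal K)UO$ for a unitary $O$. Let $(e_j)$ be an orthonormal eigenbasis of $O$, with eigenvalues $e^{2i\tau_j}$. Then $w_j=Ue_j$ satisfies $\cos\tau_j\,\mathcal Kw_j-i\sin\tau_j\,\mathcal Jw_j=0$. By the claim, $\operatorname{tr}U^*\mathcal DU=\sum\langle w_j,\mathcal Dw_j\rangle<0$, a contradiction. ∎

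**Lemma 7.** Assume (C2), and let $\omega_0\in\mathbb R$. There is a set $\mathcal C\subset X_Y$ with the following properties.

(a) For each $z\in\mathcal C$ there is a correction $\Delta_z$, whose function components are polynomials times $e^{i\omega_0s}$, such that $\operatorname{Re}\langle w,\mathcal A\Delta_zw\rangle=|z^*w|^2$ for all $w\in Z_F$.

(b) Every $w\in\mathcal N_{\omega_0}$ orthogonal to $\mathcal C$ is a limit of elements of $\mathcal N_\omega$ as $\omega\to\omega_0$, $\omega\ne\omega_0$.

**Proof.** Call $z_0=0,z_1,\dots,z_k\in X$ a *chain* if $(\mathcal A-i\omega_0)z_j-z_{j-1}\in\operatorname{ran}\mathcal F$ for $1\le j\le k$. The function components of a chain are polynomials times $e^{i\omega_0s}$. Let $\mathcal C$ be the set of last elements of chains contained in $X_Y$.

(a) We have $(\mathcal A-i\omega_0)X+\operatorname{ran}\mathcal F=Z$. Indeed, after the differential equation for the function component is solved, the remaining linear equations have the surjective matrix $N(i\omega_0)$, up to signs. A chain ending at $z=z_k$ can therefore be continued in $X$ up to $z_{2k}$. Set
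$$
\Delta_z=\sum_{l=0}^{k-1}(-1)^l\big(z_{k+1+l}z_{k-l}^*+z_{k-l}z_{k+1+l}^*\big).
$$
For $w\in Z_F$, put $\alpha_j=z_j^*w$ and $c_l=\operatorname{Re}\bar\alpha_{k+l}\alpha_{k-l}$. Then $\langle w,(\mathcal A-i\omega_0)z_j\rangle=\bar\alpha_{j-1}$ and $c_k=0$. Hence
$$
\operatorname{Re}\langle w,\mathcal A\Delta_zw\rangle=\sum_{l=0}^{k-1}(-1)^l(c_l+c_{l+1})=c_0=|z^*w|^2 .
$$

(b) Let $N_Y(\lambda)$ be $N(\lambda)$ with its second block column restricted to $Y$. Then $E_\omega$ is the left kernel of $N_Y(i\omega)$. With $\mu=\lambda-i\omega_0$, take the local Smith form
$$
N_Y(\lambda)=U_1(\lambda)\operatorname{diag}(\mu^{k_1},\dots,\mu^{k_\nu},0)\,U_2(\lambda),
$$
where $U_1,U_2$ are analytic and invertible near $i\omega_0$.

Let $w$ come from $(\psi,v)$, and put $\zeta=(\psi^*,v^*)U_1(i\omega_0)$. It suffices to show that $\zeta_j=0$ for $j\le\nu$, since $\zeta U_1(\lambda)^{-1}$ is then a continuous family of left null vectors of $N_Y(\lambda)$. If $k_j=0$, this follows from $(\psi,v)\in E_{\omega_0}$.

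If $k=k_j\ge1$, let $(x,y,u)(\lambda)=U_2(\lambda)^{-1}e_j$ and expand
$$
z(\lambda)=(x(\lambda),e^{\lambda s}y(\lambda))=\sum_{l\ge1}\mu^{l-1}z_l .
$$
The function component of $(\lambda-\mathcal A)z(\lambda)-\mathcal Fu(\lambda)$ is zero. Its vector component, stacked with $\beta z(\lambda)$, is $\mu^kU_1(\lambda)e_j$. Thus $z_1,\dots,z_k$ form a chain in $X_Y$. By (7),
$$
\mu^k(\psi^*,v^*)U_1(\lambda)e_j=\langle w,(\lambda-\mathcal A)z(\lambda)\rangle+v^*\beta z(\lambda)=\mu\langle w,z(\lambda)\rangle .
$$
Comparing coefficients of $\mu^k$ gives $\zeta_j=\langle w,z_k\rangle=0$. ∎

So far the sign of $\mathcal P$ has been ignored. It can be repaired afterwards.

**Theorem 8.** Assume (C1) and (C2). Let $\mathcal P$ have the form (4) with $S>0$, and satisfy (6). For every sufficiently small $\delta>0$ there is a real polynomial correction $\Delta_+$ such that $\mathcal P+\delta I+\Delta_+$ is coercive and satisfies (6) with $\epsilon/2$. If $F=0$, one may take $\Delta_+=0$.

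**Proof.** We first construct corrections that do not change $q$. Let $N_0(\lambda)$ consist of the first $n+m$ columns of $N(\lambda)$, and define
$$
\begin{bmatrix}x(\lambda)\\y(\lambda)\end{bmatrix}=\operatorname{adj}N_0(\lambda)\begin{bmatrix}F\\0\end{bmatrix},\qquad \mathcal G(\lambda)=(x(\lambda),e^{\lambda s}y(\lambda)).
$$
Then $\mathcal G$ is entire, $\beta\mathcal G=0$, and $(\lambda-\mathcal A)\mathcal G(\lambda)=\det N_0(\lambda)\,\mathcal F$. The Taylor coefficients of $\mathcal G$ at zero have real polynomial columns in $X$. For real $\omega$, expand
$$
\mathcal G(i\omega)\mathcal G(i\omega)^*=\sum_{k\ge0}\omega^k\Pi_k .
$$
Each $\Pi_k$ is a polynomial correction, and is real for even $k$. For $w\in Z_F$,
$$
\langle w,\mathcal A\mathcal G(i\omega)\mathcal G(i\omega)^*w\rangle=i\omega|\mathcal G(i\omega)^*w|^2
$$
is imaginary for all real $\omega$. Hence $\operatorname{Re}\langle w,\mathcal A\Pi_kw\rangle=0$ for every $k$. Consequently $q$ is unchanged by adding any multiple of a partial sum of the norm-convergent series
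$$
\Pi=\int_{-1}^1\mathcal G(i\omega)\mathcal G(i\omega)^*d\omega=\sum_{k\text{ even}}\frac{2}{k+1}\Pi_k\ \ge0 .
$$

Next we show that $\mathcal P\ge0$ on $\mathcal U=\ker\Pi$. By analyticity, $w\in\mathcal U$ if and only if $w\perp(\lambda-\mathcal A)^{-1}\operatorname{ran}\mathcal F$ for all large real $\lambda$. Uniqueness of the Laplace transform gives
$$
\mathcal U=\{w:e^{t\mathcal A^*}w\in Z_F\text{ for all }t\ge0\},
$$
which is a closed invariant subspace of $e^{t\mathcal A^*}$.

The operator $e^{t\mathcal A}$ is the sum of the solution operator of $y(t)=Dy(t-1)$, whose norm tends to zero, and a bounded linear function of $x|_{[0,t]}\in C[0,t]$. The latter term is compact, because the initial state determines $x$ boundedly in $H^1(0,t)$. Thus the semigroup is quasi-compact: its distance from the compact operators tends to zero. Taking adjoints and compressing shows the same for $e^{t\mathcal A^*}|_{\mathcal U}$.

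A quasi-compact $C_0$-semigroup whose generator has no eigenvalue with nonnegative real part is exponentially stable (Engel and Nagel, 2000, Theorem V.3.7). By (C2), this applies on $\mathcal U$. Along classical solutions in $\mathcal U$, the quantity $\langle w(t),\mathcal Pw(t)\rangle$ is nonincreasing by Lemma 3, and it tends to zero. By density, $\mathcal P\ge0$ on $\mathcal U$.

We finish with the Hilbert space form of Finsler's argument (cf. Hestenes, 1951). For some $j$ we have $\mathcal P+j\Pi\ge-(\delta/3)I$. Otherwise there are unit vectors with $\langle w_j,(\mathcal P+j\Pi)w_j\rangle<-\delta/3$. Any weak limit point $w$ lies in $\mathcal U$. Since $\mathcal P$ is a nonnegative operator plus one of finite rank, weak lower semicontinuity gives $\langle w,\mathcal Pw\rangle\le-\delta/3$, a contradiction.

Let $\Delta_+$ be a partial sum of $j\Pi$ within $\delta/3$ of $j\Pi$. Then $\mathcal P+\delta I+\Delta_+\ge(\delta/3)I$. Adding $\delta I$ preserves (4) and changes $\Theta$ by $O(\delta)$, so (6) holds with $\epsilon/2$ for small $\delta$. If $F=0$, then $\mathcal G=0$ and $\Delta_+=0$. ∎

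## 4. Controller Synthesis

Call a triple $(P_0,S_0,S_1)$ of real symmetric matrices *admissible* if
$$
0<S_0\le S_1,\qquad CP_0=S_0C,\qquad DS_1=S_0D .
$$
No sign condition is imposed on $P_0$. The triple determines $T=S_1-S_0$, the matrix $\Theta$ in (5), and the spaces $E_\omega$ in Definition 2. For a finite set $\Omega\subset\mathbb R$, the third condition is

**(C3)** There are an admissible triple and $\epsilon>0$ such that
$$
\psi^*\Theta\psi-v^*Tv\le-\epsilon|\psi|^2\quad\text{for all }(\psi,v)\in E_\omega,\ \ \omega\in(\mathbb R\setminus\Omega)\cup\{\infty\}. \tag{9}
$$

**Theorem 9.** Consider (1) with $\rho(D)<1$ and $r=1$.

(i) A certificate exists if and only if (C1) and (C2) hold and (C3) holds for some finite $\Omega$.

(ii) A polynomial certificate exists if and only if (C1) and (C2) hold and (C3) holds for $\Omega=\{0\}$.

In both cases $S$ may be taken affine. The entries of $\Psi$ may be taken to be sums of polynomial multiples of $1$, $\cos\omega s$ and $\sin\omega s$, with $\omega\in\Omega$.

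**Proof.** *Necessity.* Write the certificate as in (4). Testing $\mathcal P\ge\epsilon I$ on concentrating functions gives $S\ge\epsilon I$. Lemma 2 gives (C1), (6) and $\dot S\le0$, so $(P_0,S_0,S_1)$ is admissible.

Suppose that $(\psi^*,v^*)N(\lambda)=0$ with $\operatorname{Re}\lambda\ge0$. For $w=(\psi,e^{-\bar\lambda s}v)$, Lemma 3 gives
$$
0\le2\operatorname{Re}\lambda\,\langle w,\mathcal Pw\rangle\le-\epsilon|\psi|^2 .
$$
Thus $\psi=0$, and then $v=0$ because $\rho(D)<1$. This proves (C2).

Since $\dot S\le0$ and $\int\dot S=-T$, every $\dot S(s)$ vanishes on $Y^\perp$. Take $\Omega$ from Lemma 5. For $(\psi,v)\in E_\omega$ with $\omega\notin\Omega$, that lemma provides $\tilde w\in Z_F$ with vector component $\psi$ and
$$
q(\tilde w)=\psi^*\Theta\psi-v^*Tv .
$$
Now (6) gives (9).

*Sufficiency.* Put $S(s)=S_0-sT$, and let $\mathcal D_0$ be the compression of $\operatorname{diag}(\Theta,-T)$ to $\mathcal H$. For $\omega\notin\Omega$, (9) says that $\langle w,\mathcal D_0w\rangle\le-\epsilon|\psi|^2$ on $\mathcal N_\omega$. On all of $\mathcal H$ we also have $\langle w,\mathcal D_0w\rangle\le\|\Theta\||\psi|^2-\tau\|\phi\|^2$ for some $\tau>0$. A convex combination of these bounds gives
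$$
\langle w,\mathcal D_0w\rangle\le-\epsilon'\|w\|^2,\qquad w\in\mathcal N_\omega,\quad\omega\notin\Omega,
$$
with $\epsilon'>0$ independent of $\omega$.

For $\omega_0\in\Omega$, Lemma 7(b) extends this bound to $\mathcal N_{\omega_0}\cap\mathcal C^\perp$. Apply Finsler's lemma on each of the finite-dimensional spaces $\mathcal N_{\omega_0}$. We obtain $t>0$ and finitely many elements $z$ of the corresponding sets $\mathcal C$ such that
$$
\langle w,\mathcal Dw\rangle:=\langle w,\mathcal D_0w\rangle-2t\sum_z|z^*w|^2
$$
is negative definite on $\mathcal N_\omega$ for every $\omega\in\mathbb R\cup\{\infty\}$.

Let $\Delta_0$ and $\delta$ be given by Lemma 6 for this $\mathcal D$, and put $\Delta=\Delta_0-t\sum_z\Delta_z$. By Lemma 7(a), for all $w\in Z_F$,
$$
q(w)=\psi^*\Theta\psi-\int\phi^*T\phi-2t\sum_z|z^*w|^2+2\operatorname{Re}\langle w,\mathcal A\Delta_0w\rangle .
$$
The elements $z$ and the ranges of $\Delta_0$ and $\mathcal A\Delta_0$ lie in $Z_Y$. So $q(w)$ is unchanged when $\phi$ is replaced by $\pi\phi$, and Lemma 6 gives $q(w)\le-\delta|\psi|^2$ on all of $Z_F$.

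The data are real, so $\Delta$ may be replaced by its average with its complex conjugate. Theorem 8 then makes the operator coercive, and Lemma 2 supplies $\mathcal M$. The kernels have the stated form, and they are polynomial when $\Omega=\{0\}$. ∎

The two extreme cases, $T=0$ and $T>0$, can be made explicit.

**Corollary 10.** Let $D$ be invertible, with $\rho(D)<1$.

(a) Suppose that the rank of $\begin{bmatrix}i\omega I-A&F\\C&0\end{bmatrix}$ is the same for all real $\omega$. Then a certificate exists if and only if (C1) and (C2) hold and there are real symmetric matrices $P_0,S$ with
$$
S>0,\qquad CP_0=SC,\qquad DS=SD,\qquad \Theta<0\text{ on }\ker F^T, \tag{10}
$$
where $S_0=S_1=S$ in (5). The certificate may then be taken polynomial.

(b) Suppose instead that $F=0$. If a certificate exists, then one exists with $Q=0$, $R=0$ and constant $S$, and the system is exponentially stable for every value of the delay.

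**Proof.** For an admissible triple, $\det S_1=\det S_0$ and $S_1\ge S_0>0$. Hence $T=0$.

(a) Condition (10) implies (9) for all $\omega$, which proves sufficiency. Conversely, the rank assumption makes $E_\omega$ continuous in real $\omega$, so (9) extends to $\Omega$. Here $X_Y=\ker C\times\{0\}$. Lemma 6, applied to $\mathcal D_0$, gives a Hermitian $P_1$ with $CP_1=0$ and $\Theta+AP_1+P_1A^T<0$ on $\ker F^T$. Replace $P_0$ by $P_0+\operatorname{Re}P_1$.

(b) By (C2), $N_0(i\omega)$ is invertible, so the rank in (a) is always $n$. Thus (10) is feasible. By Theorem 8 with $\Delta_+=0$, there is a certificate $\mathcal P=\operatorname{diag}(P,S)$ with constant $S$. For any delay $h$, the derivative of
$$
x^TP^{-1}x+\int_{-h}^0y^T(t+s)S^{-1}y(t+s)\,ds
$$
is $\Phi(P^{-1}x,S^{-1}y(t-h),0)\le-\epsilon|P^{-1}x|^2$. Since $\rho(D)<1$, a quadratic functional that is positive definite in $x$, with derivative negative definite in $x$, implies exponential stability (Gu and Liu, 2009; MPG, Lemma 1). ∎

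Thus, under the assumptions of (a), the only effect of the kernels $Q$ and $R$ on feasibility is to replace the constraint $P_0>0$ by (C2).

**Corollary 11.** Let $\|D\|<1$.

(a) If some admissible triple has $S_1>S_0$, then for all $A,B,F$ a polynomial certificate exists if and only if (C2) holds.

(b) If there is no such triple and $C$ has full row rank, then the stable system with $A=-aI$, $B=0$, $F=0$ has no certificate for $0<a\le\sigma/4$, where $\sigma=\lambda_{\min}(CC^T)$.

**Proof.** (a) If $T$ is invertible, then $E_\infty=\{0\}$, and (C2) gives $E_\omega=\{0\}$ for real $\omega$.

(b) Take any admissible triple. Since $T$ is singular, for each real $\omega$ there is $v\ne0$ with $v^*DT=e^{i\omega}v^*T$. With $\psi^*=v^*C/(a+i\omega)$, we have $(\psi,v)\in E_\omega$. The matrix $S_0$ commutes with $DD^T$ and with $\Sigma=CC^T$. Hence
$$
v^*Tv=v^*DTD^Tv\le v^*DS_1D^Tv=v^*S_0DD^Tv\le v^*S_0v .
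$$
On the other hand, for $|\omega|\le\sigma/4$,
$$
\psi^*\Theta\psi\ge\frac{v^*S_0(\Sigma^2-2a\Sigma)v}{a^2+\omega^2}\ge4v^*S_0v .
$$
So (9) fails on a whole interval. ∎

**Remark 12.** Corollary 11(a) applies when $D=0$, as in the example of MPG, with the triple $(I,I,2I)$. Whenever $\|D\|<1$, it also applies after appending $m$ channels that are identically zero:
$$
\tilde B=\begin{bmatrix}B&0\end{bmatrix},\qquad \tilde C=\begin{bmatrix}C\\0\end{bmatrix},\qquad \tilde D=\begin{bmatrix}D&\gamma I\\0&0\end{bmatrix},\qquad 0<\gamma^2<1-\|D\|^2 .
$$
This preserves (C2), and $\|\tilde D\|<1$. Let $J$ be the orthogonal projection onto $\ker\tilde D$. The triple $(I,\operatorname{diag}(I,\tfrac12I),I+J)$ is admissible. A vector in the kernel of its $T$ has zero second block and lies in $\operatorname{ran}\tilde D^T=\{(D^Tb,\gamma b)\}$, so it is zero. For $\|D\|<1$, the obstruction (C3) therefore depends on the realization and can always be removed.

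**Remark 13.** For the certificates in Theorem 9(ii) with affine $S$, both inequalities have finite sum-of-squares representations with the multiplier $-s(1+s)$. The argument uses Bessel's identity, as in Seuret and Gouaisbaut (2015). Let $\phi_k$ be the $L^2$ projection of $\phi$ onto polynomials of degree at most $k$.

For large $k$, the slack in (3) equals $\int(\phi-\phi_k)^*T(\phi-\phi_k)$ plus its own value at $(\psi,\eta,\phi_k)$. The latter is a nonnegative form in finitely many variables.

For positivity, decrease $\epsilon$ so that $\mathcal P\ge3\epsilon I$, and put $\hat S=S-2\epsilon I>0$. Let $\hat\phi_j$ be the projection onto degree at most $j$ that is orthogonal for the weight $\hat S$. Define the form $g$ by
$$
\langle z,\mathcal Pz\rangle-\epsilon\|z\|^2=\int(\phi-\hat\phi_j)^*\hat S(\phi-\hat\phi_j)+g(z).
$$
Replacing $\phi$ by $\hat\phi_j$ in the finite-rank part of $\mathcal P$ causes an error $o(1)\|z\|^2$ as $j\to\infty$. Applying $\mathcal P\ge3\epsilon I$ to $(\psi,\hat\phi_j)$ then gives $g(z)\ge(\epsilon-o(1))\|z\|^2$. Fix $j$ with $g\ge0$. For large $k$, $g(z)=\epsilon\|\phi-\phi_k\|^2+g(\psi,\phi_k)$. Finally,
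$$
\hat S(s)=(1+s)^2\hat S(0)+s^2\hat S(-1)-s(1+s)\big(\hat S(0)+\hat S(-1)\big).
$$

We close this section with three examples. In each, $m=1$ and $D=d$ with $0<|d|<1$.

**Example 1.** Let $n=1$, $A=a$, $B=b$, $C=1$ and $F=0$, with arbitrary delay $r$. By Corollary 10, a certificate exists if and only if
$$
2ra+1+\frac{(rb+d)^2}{1-d^2}<0,
$$
in which case $\mathcal P=I$ is one. For $b=0$ and $a<0$, the system is a cascade of two stable systems. Nevertheless, it has no certificate when $2r|a|(1-d^2)\le1$. For $d=0$, in contrast, every stable system of this form has one.

**Example 2.** Let $r=1$, $B=0$ and
$$
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad F=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}-2&1\end{bmatrix}.
$$
Condition (C2) holds, and the only invariant zero is at $2$, so Corollary 10(a) applies. The equation $CP_0=SC$ leaves the entry $(P_0)_{11}$ free. The last inequality in (10) becomes $(P_0)_{11}<-Sd^2/(1-d^2)$. Thus a polynomial certificate exists, but none has $Q=0$ and $R=0$.

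**Example 3.** Let $r=1$, $B=0$ and
$$
A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad F=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0&1\end{bmatrix}.
$$
Condition (C2) holds, and the invariant zeros are $\pm i$. Hence $E_\omega=\{0\}$ for real $\omega\ne\pm1$. Also $E_\infty=\{0\}$, because $CF=1$. By Theorem 9(i), there is a certificate built from polynomials, $\cos s$ and $\sin s$.

However, $E_1$ contains the pair $\psi=(i,-1,0)^T$, $v=1$. For every admissible triple, $T=0$ and
$$
\psi^*\Theta\psi=-2\operatorname{Re}(v^*S_0C\psi)+\frac{S_0|C\psi|^2}{1-d^2}=\frac{S_0}{1-d^2}>0 .
$$
By Theorem 9(ii), there is no polynomial certificate of any degree.

## 5. Conclusions

For coupled differential-difference equations with one delay and $\rho(D)<1$, we have characterized when a separable, domain-invariant kernel operator solves the synthesis inequalities, both for polynomial and for general kernels. Beyond the Hautus and contraction conditions, the only obstruction is the frequency inequality (9), which arises from directions in which the multiplier is constant. For invertible $D$ and no imaginary-axis zeros, one finite LMI decides this inequality. For $\|D\|<1$, appending zero channels removes it. The existence proofs use compactness and give no bound on the degree of the kernels.
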